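# A Classification of Kelvin Transforms for Lévy Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kelvin transform exchanges the origin with the point at infinity while preserving the Laplacian, and Riesz extended it to the fractional Laplacian. Earlier work has constructed such transforms for particular Markov processes. This paper answers the converse question for Lévy processes in dimension at least two. Up to a linear change of coordinates, only Brownian motion, possibly with drift, and the isotropic stable processes admit an inversion. No assumption is made on the Lévy measure, and the inversion may be any homeomorphism. We also prove a local Liouville theorem: for two broad classes of jump processes, every smooth Kelvin map on a connected domain is affine, apart from two explicit families.

## 1 Introduction

Inversion in a sphere is a basic tool of potential theory. It turns exterior problems into interior ones, gives the hitting distributions of balls for stable processes [4, 15], and underlies the classification of solutions to critical nonlocal equations [7]. In probabilistic terms, the inverted process is a Doob transform of the original one, run with a different clock [5, 17].

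For other Lévy processes, such as anisotropic or relativistic stable processes, the usual formula fails. This does not exclude a transform built from a different inversion and a different weight, and nonspherical inversions do occur for other Markov processes [2]. Which Lévy processes have a Kelvin transform of any kind has, to our knowledge, remained open.

We settle this question with an idea from representation learning. Matthes, Han and Shen [14] study transition kernels $Q(y)e^{-d(x,y)}/Z(x)$. They show that the unknown factors $Q$ and $Z$ cancel, so that a map between two such models is an isometry, and hence affine. The jump kernel of a Lévy process has the same form after a Doob transform and a time change. Their cancellation takes place on the diagonal, where a jump kernel is typically singular. We show that it can be carried out at infinity instead.

Our contributions are the following:

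- We determine all Lévy processes in dimension $n\ge2$ that admit an inversion, without assuming symmetry, self-similarity, a jump density or a differentiable inversion.
- We classify the non-affine smooth Kelvin maps on arbitrary domains, for nondegenerate stable Lévy measures and for positive $C^1$ jump densities that blow up at the origin.
- We apply the results to standard nonlocal operators and show why the local theorem needs hypotheses.

## 2 Related Work

**Kelvin Transforms.** The transform for the fractional Laplacian goes back to Riesz [15]. Its pathwise form is due to Yor [17] for Brownian motion and to Bogdan and Żak [5] for isotropic stable processes. Kyprianou [13] treated asymmetric stable processes on the line. Alili, Chaumont, Graczyk and Żak related spherical inversion of self-similar processes to duality [1]. They then formulated a general inversion property and found further processes that have it [2]. A converse is known in another setting: the natural Kelvin transform of an H-type group preserves harmonicity only for groups of Iwasawa type [8]. In our problem the inversion and the weight are themselves unknown.

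**Isometries and Identifiability.** Zimmermann et al. [18] reduced identifiability in contrastive learning to the rigidity of isometries, and [14] added the one-sided factors described above. Surjective isometries of finite-dimensional spaces with translation-invariant metrics are affine [6, 16]. We use the proof by 2-extremal points, which is due to Wobst [16] and also appears in [14].

**Spaces with Inversions.** Freeman and Le Donne [11] study homogeneous metric spaces with an inversion, a subject closely tied to two-transitive Lie groups [12]. We start without a metric and have to construct a substitute. The maps $g_a$ in our proof are, up to translation, the Hua maps of the theory of Moufang sets [10], and the induction that gives homogeneity follows an identity from that theory [9]. The local theorem uses the classical link between finite-dimensional translation-invariant spaces and exponential polynomials [3].

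## 3 Kelvin Transforms for Lévy Processes

### 3.1 Lévy Operators

Throughout, $n\ge2$. A *Lévy operator* is the generator of a Lévy process on $\mathbb R^n$:

$$
Lf(x)=\tfrac12\operatorname{tr}(\Sigma\nabla^2f(x))+b\cdot\nabla f(x)+\int\big(f(x+z)-f(x)-z\cdot\nabla f(x)\mathbf 1_{|z|<1}\big)\,\nu(dz).
$$

Here $\Sigma$ is positive semidefinite, and the Lévy measure $\nu$ on $\mathbb R^n\setminus\{0\}$ satisfies $\int\min(1,|z|^2)\,d\nu<\infty$. A second Lévy operator $L'$ has data $(\Sigma',b',\nu')$.

For $f\in C_c(\mathbb R^n)$, $Lf$ is defined as a distribution. Outside the support of $f$ it equals

$$
T_\nu f(x)=\int f(x+z)\,\nu(dz),
$$

which is continuous there and tends to zero at infinity.

### 3.2 Kelvin Maps

**Definition 1.** A homeomorphism $h:D\to D'$ between open subsets of $\mathbb R^n$ is a *Kelvin map* from $L$ to $L'$ if there are continuous functions $Q>0$, $Z>0$ and $c$ on $D$ such that

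$$
L(Q\cdot f\circ h)=Z\cdot(L'f)\circ h+c\cdot f\circ h\qquad\text{for all }f\in C_c^\infty(D'), \tag{1}
$$

as distributions on $D$. Compactly supported functions are extended by zero. The Kelvin map is *smooth* if $h$, $h^{-1}$ and $Q$ are $C^\infty$. An *inversion* is a homeomorphism of $\mathbb R^n\setminus\{0\}$ with $h(x)\to\infty$ as $x\to0$ and $h(x)\to0$ as $x\to\infty$.

At the level of generators, $Q$ describes a Doob transform, $Z/Q$ a time change, and $c$ an additional potential. The classical example is $\iota(x)=x/|x|^2$. For $0<\alpha\le2$, $f\in C_c^\infty(\mathbb R^n\setminus\{0\})$ and $x\neq0$, it satisfies [5, 15]

$$
(-\Delta)^{\alpha/2}\big(|\cdot|^{\alpha-n}f\circ\iota\big)(x)=|x|^{-n-\alpha}\big((-\Delta)^{\alpha/2}f\big)(\iota(x)). \tag{2}
$$

Evaluating Eq. (1) outside the support and approximating uniformly gives

$$
T_\nu(Q\cdot f\circ h)(x)=Z(x)\,T_{\nu'}f(h(x)),\qquad f\in C_c(D'),\quad h(x)\notin\operatorname{supp}f. \tag{3}
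$$

When Eq. (3) holds, we say that $h$ *links* $\nu$ to $\nu'$ with factors $(Q,Z)$. If $h$ is a diffeomorphism and the measures have continuous densities $e^{-d}$ and $e^{-d'}$, it reads

$$
d'(h(y)-h(x))=d(y-x)+\log Z(x)+\log\frac{|\det Dh(y)|}{Q(y)}. \tag{4}
$$

This is the type of equation solved in [14]. Here, however, $d$ may be asymmetric or infinite at zero, or may not exist at all.

### 3.3 Rigidity

We first consider inversions, for which no assumption on the process is needed.

**Theorem 1 (Inversions).** *Let $L\ne0$ be a Lévy operator. Some inversion is a Kelvin map from $L$ to some Lévy operator if and only if, in suitable linear coordinates,*

$$
L=-(-\Delta)^{\alpha/2}\ \text{ with }0<\alpha<2,\qquad\text{or}\qquad L=\Delta+b\cdot\nabla .
$$

*In the first case the inversion is $\iota$ followed by a linear map, and $Q$ is a multiple of $|x|^{\alpha-n}$.*

The proof is in Appendix A. The inversion forces distant translates of $\nu$ to resemble Lebesgue measure. We compose three copies of $h^{\pm1}$ with translations to obtain a map that fixes infinity. Exchanging the start and end of a jump then shows that the factor $Z$ of this composite is constant. As a result, the composite is a similarity for distances built from the original $Z$, and is therefore affine. These affine maps determine $h$ and $\nu$.

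Next we allow an arbitrary domain, as in Liouville's theorem on conformal maps.

**Theorem 2 (Local rigidity).** *Let $h$ be a smooth Kelvin map from $L$ to $L'$ on a connected domain. Suppose that one of the following holds:*

*(i) the support of $\nu$ spans $\mathbb R^n$, and for some $\alpha\in(0,2)$ we have $\nu(tB)=t^{-\alpha}\nu(B)$ for all $t>0$ and Borel sets $B$;*

*(ii) on a punctured ball around $0$, $\nu$ has a positive $C^1$ density that tends to infinity at $0$.*

*If $h$ is not affine, then $\Sigma=0$ and, in suitable linear coordinates, $\nu$ has near $0$ the density*

$$
Ce^{\theta\cdot z}|z|^{-s}\qquad\text{or}\qquad Ce^{\theta\cdot z}|\sinh z|^{-s}, \tag{5}
$$

*where $C,s>0$, $\theta\in\mathbb R^n$, and the second form requires $n=2$ and $z\in\mathbb C$. The measure $\nu'$ also has one of these forms. Locally, $h$ is a Möbius map when each side is given the coordinate $z$ for the first form and $e^{2z}$ for the second.*

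## 4 Examples

### 4.1 Standard Nonlocal Operators

Let $0<\alpha<\beta\le2$ and $m>0$. Consider the cylindrical, mixed and relativistic operators

$$
-\sum_i(-\partial_i^2)^{\alpha/2},\qquad -(-\Delta)^{\alpha/2}-(-\Delta)^{\beta/2},\qquad m^\alpha-(m^2-\Delta)^{\alpha/2}.
$$

By Theorem 1, none has an inversion. By Theorem 2, all their smooth Kelvin maps on connected domains are affine. Indeed, the first satisfies (i) and has no jump density, and the second with $\beta=2$ has $\Sigma\ne0$.

The remaining cases satisfy (ii) with a density that is real analytic on $\mathbb R^n\setminus\{0\}$. By analytic continuation, such a density cannot have the second form in Eq. (5), which is singular at $\pi i$. The first form would hold globally, and integrability at infinity would force $\theta=0$. Neither density is a pure power.

### 4.2 The Planar Exception

The second family in Eq. (5) does occur. On $\mathbb C\setminus\{0\}$, the operator $-|w|^\alpha(-\Delta_w)^{\alpha/2}$ commutes with multiplication by complex numbers, so it is translation invariant in the coordinate $z$ with $w=e^{2z}$. On small discs it agrees with a Lévy operator whose jump density near zero is a multiple of $e^{(2-\alpha)\operatorname{Re}z}|\sinh z|^{-2-\alpha}$. The exponential is then a non-affine Kelvin map.

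### 4.3 Limitations

Theorem 2 does not cover every Lévy process, and it fails without its hypotheses. If $L$ generates a compound Poisson process with uniform jumps in a ball, every diffeomorphism between small domains is a Kelvin map, with $Q=|\det Dh|$. If $L=-(-\partial_1^2)^{\alpha/2}$ on $\mathbb R^2$, the shear $(x_1+x_2^2,x_2)$ is one. We do not classify local maps in such degenerate cases. We also exclude dimension one, where asymmetric stable processes can be inverted [13].

## 5 Conclusion

In dimension at least two, the transforms of Kelvin and Riesz account for all Lévy processes that admit an inversion. Allowing an arbitrary homeomorphism, continuous weight, time change and potential adds only linear changes of coordinates and a Brownian drift. For the standard anisotropic, mixed and relativistic operators, even local smooth Kelvin maps are affine.

## A Proofs of the Theorems

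The following rules are immediate from Eq. (3). Links can be restricted to smaller domains. Translations link each Lévy measure to itself with factors $(1,1)$. The inverse of a link has factors $(1/Q\circ h^{-1},\,1/Z\circ h^{-1})$. A composition $h_2\circ h_1$ has factors $(Q_1\cdot Q_2\circ h_1,\ Z_1\cdot Z_2\circ h_1)$.

Write $R_a$ for the reflection in $a^\perp$, so that $D\iota(a)=|a|^{-2}R_a$. We say that $\nu$ has *flat tails* if, for some positive function $Y$,

$$
T_\nu f(p)/Y(p)\to\int f\,dx\qquad\text{as }p\to\infty,\quad\text{for all }f\in C_c(\mathbb R^n).
$$

The reflected measure $\check\nu(B)=\nu(-B)$ then has flat tails too.

**Lemma 1.** *Let an inversion $h$ link $\nu\ne0$ to $\nu'$ with factors $(Q,Z)$, and put $Z'=1/Z\circ h^{-1}$. Then $h_*(Q\nu)$ is a positive multiple of Lebesgue measure, and $\nu,\nu'$ have flat tails. Each $Y\in\{Z,Z'\}$ tends to $\infty$ at $0$, tends to $0$ at $\infty$, and satisfies $Y(p+u)/Y(p)\to1$ as $p\to\infty$ for every $u$.*

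*Proof.* Put $\mu=h_*(Q\nu)$, a nonzero Radon measure on $\mathbb R^n\setminus\{0\}$. Letting $x\to0$ in Eq. (3), with $p=h(x)$, gives

$$
T_{\nu'}f(p)/Z'(p)\to\mu(f)\qquad\text{as }p\to\infty,\quad f\in C_c(\mathbb R^n\setminus\{0\}). \tag{6}
$$

Fix $f_0\ge0$ with $\mu(f_0)>0$. Then $\nu'\ne0$, and $T_{\nu'}f_0(p)\to0$ implies $Z'(p)\to0$.

Write $f^u=f(\cdot+u)$, so that $T_{\nu'}f^u(p)=T_{\nu'}f(p+u)$. For small $u$, Eq. (6) gives

$$
Z'(p+u)/Z'(p)\to\lambda(u):=\mu(f_0^u)/\mu(f_0)>0.
$$

By telescoping, a positive limit $\lambda(u)$ exists for every $u$, and $\lambda(u+v)=\lambda(u)\lambda(v)$. If $\lambda(u)>1$, then $Z'(ju)\to\infty$ as $j\to\infty$, which is impossible. Hence $\lambda\equiv1$.

It follows that $\mu(f^u)=\mu(f)$ for each $f$ and small $u$. Since $\mathbb R^n\setminus\{0\}$ is connected, $\mu$ is a multiple of Lebesgue measure. Translating supports away from zero extends Eq. (6) to $C_c(\mathbb R^n)$, so $\nu'$ has flat tails. Applying the same argument to $h^{-1}$ gives the claims about $\nu$ and about $Z$ at infinity. The limits at zero follow from $Z'\circ h=1/Z$. ∎

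**Lemma 2.** *Let $\nu_1,\nu_2$ have flat tails. Suppose a homeomorphism $g$ of $\mathbb R^n$ links $\nu_1$ to $\nu_2$ outside a finite set, with factors $(q,\zeta)$. Then $g_*(q\,dx)$ is a multiple of Lebesgue measure and $\zeta$ is constant.*

*Proof.* All test functions are supported away from the exceptional points. Divide Eq. (3) for $f$ by the same equation for a fixed nonzero $f_0\ge0$, and let $x\to\infty$. Flat tails give

$$
\frac{\int q\cdot f\circ g}{\int q\cdot f_0\circ g}=\frac{\int f}{\int f_0}.
$$

Thus $g_*(q\,dx)=C_1\,dx$ with $C_1>0$.

Let $\varphi$ and $f$ have disjoint supports, and put $\psi=(q/\zeta)\cdot\varphi\circ g$. Fubini's theorem and Eq. (3) yield

$$
\begin{aligned}
\int q\,(f\circ g)\,T_{\check\nu_1}\psi
&=\int\psi\,T_{\nu_1}(q\cdot f\circ g)
=C_1\int\varphi\,T_{\nu_2}f\\
&=C_1\int f\,T_{\check\nu_2}\varphi
=\int q\,(f\circ g)\,(T_{\check\nu_2}\varphi)\circ g .
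\end{aligned}
$$

Since $f$ is arbitrary, $g$ links $\check\nu_1$ to $\check\nu_2$ with factors $(q/\zeta,1)$. The first paragraph now gives $g_*((q/\zeta)\,dx)=C_2\,dx$. By continuity, $\zeta=C_1/C_2$. ∎

The next lemma is a form of the theorem of Charzyński and Wobst [6, 16]. We include its short proof.

**Lemma 3.** *Let $\rho_1,\rho_2:\mathbb R^n\to[0,\infty)$ be continuous and even, vanish only at $0$, and tend to infinity at infinity. A homeomorphism $g$ of $\mathbb R^n$ with $\rho_2(g(y)-g(x))=\rho_1(y-x)$ for all $x,y$ is affine.*

*Proof.* For $r>0$, the sets $B_i=\{\rho_i\le r\}$ are compact symmetric neighbourhoods of zero, and $g(x+B_1)=g(x)+B_2$. Let $e\in B_1$ be an extreme point of the convex hull of $B_1$. Then

$$
(x+e+B_1)\cap(x-e+B_1)=\{x\}.
$$

Hence $(g(x+e)+B_2)\cap(g(x-e)+B_2)=\{g(x)\}$. This intersection is symmetric about the midpoint of $g(x+e)$ and $g(x-e)$, so that midpoint is $g(x)$. Consequently,

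$$
g(x+je)=g(x)+j\,(g(x+e)-g(x)),\qquad j\in\mathbb Z.
$$

The value of $\rho_2$ at $g(y+je)-g(x+je)$ does not depend on $j$, so this difference is bounded. Therefore $g(x+e)-g(x)$ is independent of $x$.

The vectors $e$ with this last property form a closed subgroup. Letting $r\to0$ shows that it contains bases of arbitrarily short vectors, so it is $\mathbb R^n$. Thus $g-g(0)$ is additive and continuous. ∎

**Lemma 4.** *Under the assumptions of Lemma 1, there are linear coordinates on the two sides in which $h=\iota$, both Lévy measures are positive multiples of $|z|^{-n-\alpha}dz$ for some $\alpha\in(0,2)$, and $Q$ is a multiple of $|x|^{\alpha-n}$.*

*Proof.* Extend $h$ to $\mathbb R^n\cup\{\infty\}$ by exchanging $0$ and $\infty$.

**Part 1 (A distance identity).** For $a\ne0$, define

$$
g_a(w)=h^{-1}\big(h(a+h^{-1}(w))-h(a)\big).
$$

This map fixes $\infty$, so it is a homeomorphism of $\mathbb R^n$. It links $\nu'$ to $\nu$ outside $\{0,h(-a)\}$. With $y=a+h^{-1}(w)$, its second factor is

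$$
\frac{Z(y)\,Z'(h(y)-h(a))}{Z(y-a)}.
$$

By Lemma 2 this expression is constant. By Lemma 1 and $Z(y)=1/Z'(h(y))$, it tends to $1/Z(-a)$ as $y\to0$ and to $Z'(-h(a))$ as $y\to\infty$. Therefore, for distinct nonzero $x,y$,

$$
Z'(h(y)-h(x))=\frac{Z(y-x)}{Z(-x)Z(y)},\qquad Z'(\pm h(x))=\frac1{Z(\pm x)}. \tag{7}
$$

The same identities hold for $h^{-1}$, with $Z$ and $Z'$ exchanged. By Lemma 1, positive multiples of $1/(Z(z)Z(-z))$ and $1/(Z'(z)Z'(-z))$, extended by zero at the origin, satisfy the hypotheses of Lemma 3. We use that lemma with these functions.

**Part 2 (Affine maps).** The map $g(w)=h(-h^{-1}(w))$ is a homeomorphism of $\mathbb R^n$ fixing zero. Eq. (7) gives $Z'(g(v)-g(u))=Z'(u-v)$, so $g$ is linear. It is an involution without nonzero fixed vectors, hence $g=-I$. Thus $h$ is odd.

Next take distinct $w_1,w_2\notin\{0,h(-a)\}$, and put $z_i=h^{-1}(w_i)$ and $u_i=h(a+z_i)-h(a)$. Repeated use of Eq. (7) gives

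$$
Z(g_a(w_2)-g_a(w_1))=\frac{Z'(u_2-u_1)}{Z'(-u_1)Z'(u_2)}
=\kappa_a\frac{Z(z_2-z_1)}{Z(-z_1)Z(z_2)}=\kappa_aZ'(w_2-w_1),
$$

where $\kappa_a=Z(a)Z(-a)$. The equality of the outer terms extends by continuity to all distinct pairs, so $g_a$ is affine. Since $g_a(0)=-a$ and $g_a(-h(a))=0$, its linear part $M_a$ satisfies

$$
g_a(w)=M_aw-a,\qquad M_ah(a)=-a,\qquad Z(M_aw)=\kappa_aZ'(w). \tag{8}
$$

In particular,

$$
h(a+z)-h(a)=h(M_ah(z)-a),\qquad z\ne0,-a. \tag{9}
$$

Finally, $N_a=h\circ M_a\circ h$ is a homeomorphism of $\mathbb R^n$ fixing zero. Eqs. (7) and (8) give

$$
Z'(N_a(y)-N_a(x))=Z(y-x)/\kappa_a. \tag{10}
$$

Hence $N_a$ is linear.

**Part 3 (Homogeneity).** We claim that $h(ja)=h(a)/j$ for all $a\neq0$ and positive integers $j$. If this holds for $j$, then Eq. (9) with $z=ja$ gives

$$
h((j+1)a)-h(a)=-h\big((j+1)a/j\big)=-j\,h((j+1)a),
$$

which is the claim for $j+1$. Passing to rationals and using continuity, $h(ta)=h(a)/t$ for all $t>0$.

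It follows that $g_{ta}(w)=t\,g_a(tw)$, so $M_{ta}=t^2M_a$. By Eq. (8), each dilation multiplies $Z$ by a constant. Thus $Z$ is positively homogeneous, of negative degree by Lemma 1, and so is $Z'$.

**Part 4 (The inversion).** By Eq. (9) and homogeneity,

$$
\frac{h(a+tz)-h(a)}t=h(M_ah(z)-ta)\to N_az\qquad\text{as }t\downarrow0,
$$

uniformly for $|z|=1$. Since $M_a$, and hence $N_a$, depends continuously on $a$, the map $h$ is $C^1$ with $Dh(a)=N_a$.

By Eq. (10), $N_a$ maps the compact neighbourhood $\{Z\ge1\}\cup\{0\}$ of zero onto a dilate of $\{Z'\ge1\}\cup\{0\}$. Choose coordinates on both sides in which these sets have scalar moment matrices $\int zz^{\mathsf T}dz$. Then each $N_a$ is a multiple of an orthogonal matrix.

Homogeneity gives $N_aa=-h(a)$. Thus $u\perp a$ implies $Dh(a)u\perp h(a)$, so $|h|$ is constant on the unit sphere. Rescale the target to make this constant one. Then $|h(x)|=1/|x|$, and $h$ restricts to a diffeomorphism of the unit sphere with isometric differential. This restriction is an orthogonal map. After an orthogonal change of target coordinates, $h=\iota$ and $M_a=|a|^2R_a$.

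**Part 5 (The Lévy measure).** Since $g_a$ is affine, Lemma 2 shows that both its factors are constant. Eq. (3), at varying base points, therefore says that $(M_a)_*\nu'$ is a multiple of $\nu$.

The maps $M_aM_{a'}^{-1}$ generate all rotations and positive dilations, so these preserve $\nu$ up to constants. For rotations the constant is one, because $0<\nu(|z|>r)<\infty$ for small $r$. Dilations show that the monotone function $r\mapsto\nu(|z|>r)$ is a multiple of $r^{-\alpha}$, and Lévy integrability gives $0<\alpha<2$. This determines $\nu$ and $\nu'$. By Lemma 1, $Q\nu$ is a multiple of $\iota_*(dx)=|x|^{-2n}dx$, which determines $Q$. ∎

**Proof of Theorem 1.** Sufficiency follows from Eq. (2) and the identity

$$
(\Delta+b\cdot\nabla)(e^{-b\cdot x/2}u)=e^{-b\cdot x/2}(\Delta u-|b|^2u/4).
$$

For necessity, first let $\nu\ne0$ and use the coordinates of Lemma 4. The jump parts of $L$ and $L'$ are multiples of $-(-\Delta)^{\alpha/2}$. By Eq. (2), they satisfy Eq. (1) with the given $Q$, no potential, and a factor proportional to $|x|^{-n-\alpha}$. This factor equals $Z$, since Eq. (3) determines it.

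After subtraction, the differential parts of $L$ and $L'$ also satisfy Eq. (1). Comparing second-order coefficients gives

$$
|x|^{2\alpha-4}R_x\Sigma R_x=C\Sigma'
$$

with $C>0$. As $\alpha<2$, we get $\Sigma=\Sigma'=0$. The first-order coefficients then show that $R_xb$ is constant on the unit sphere. Taking $x$ parallel and perpendicular to $b$ forces $b=0$. A dilation normalizes the constant in $L$.

Now let $\nu=0$. Eq. (3) gives $\nu'=0$, so both operators are local. It remains to exclude a singular $\Sigma$. Put $\sigma=\Sigma^{1/2}$.

Suppose $u$ and $Lu$ are continuous on an open set. Mollifications satisfy $u_\varepsilon\to u$ and $Lu_\varepsilon\to Lu$ locally uniformly. Testing

$$
|\sigma\nabla w|^2=L(w^2)-2wLw,\qquad w=u_\varepsilon-u_\delta,
$$

against a cutoff shows that $\sigma\nabla u_\varepsilon$ converges in $L^2_{\mathrm{loc}}$. By Eq. (1), this applies to $Q$ and $Q\varphi$, where $\varphi=\ell\cdot h$ and $\ell\in\mathbb R^n$. We may therefore pass to the limit in the product rule to obtain

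$$
Q|\sigma\nabla\varphi|^2=L(Q\varphi^2)-2\varphi L(Q\varphi)+\varphi^2LQ=Z\,\ell^{\mathsf T}\Sigma'\ell\qquad\text{a.e.}
$$

The last equality is Eq. (1) for functions locally equal to $1$, $\ell\cdot w$ and $(\ell\cdot w)^2$. Viewing both sides as quadratic forms in $\ell$ gives $\operatorname{rank}\Sigma'\le\operatorname{rank}\Sigma$.

If $\Sigma$ is singular and nonzero, choose $0\ne\ell\in\ker\Sigma'$. Then $e\cdot\nabla\varphi=0$ for a nonzero $e$ in the range of $\Sigma$. If $\Sigma=0$, then $\Sigma'=0$ and $b\ne0$. Choose $0\ne\ell\perp b'$. Eq. (1) gives $LQ=c$ and $L(Q\varphi)=c\varphi$, so the same conclusion holds with $e=b$.

In either case, $\varphi$ is constant on every line parallel to $e$ that misses the origin. Since $h\to0$ at infinity, $\ell\cdot h$ vanishes identically. This contradicts surjectivity. ∎

For the local theorem we differentiate Eq. (4).

**Lemma 5.** *Let $\nu$ satisfy condition (ii) of Theorem 2. If a non-affine $C^\infty$ diffeomorphism $h$ on a connected domain links $\nu$ to a Lévy measure, then the density of $\nu$ has near zero one of the forms in Eq. (5).*

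*Proof.* Write the density as $e^{-d}$, so that $d(z)\to-\infty$ as $z\to0$. We will use the following observation:

(∗) There is no nonzero $v\in\mathbb C^n$ for which $v\cdot\nabla d$ is constant on a punctured ball.

Otherwise, taking a real or imaginary part would show that $d$ is bounded along a segment ending at zero. Dot products of complex vectors are bilinear below.

By connectedness, there is a point in no neighbourhood of which $h$ is affine. Move it to zero and choose target coordinates with $Dh(0)=I$.

**Part 1 (Infinitesimal symmetries).** For a complex vector field $V$, put

$$
\Phi_V(x,y)=(V(y)-V(x))\cdot\nabla d(y-x).
$$

Call $V$ *admissible* on a ball if

$$
\Phi_V(x,y)-\Phi_V(x,y')=\Phi_V(x',y)-\Phi_V(x',y') \tag{11}
$$

for all points of the ball with $\{x,x'\}\cap\{y,y'\}=\varnothing$. Constant fields are admissible.

The maps $h^{-1}(h(\cdot)+tu)$ link $\nu$ to itself. In Eq. (4) for these maps, the one-sided terms cancel in double differences. Differentiating at $t=0$ shows that $V_u=(Dh)^{-1}u$ is admissible on a small ball $2U$ centred at zero.

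By (∗), there are nonzero $y_0,\dots,y_n\in U$ for which the vectors $\nabla d(y_j)-\nabla d(y_0)$, $1\le j\le n$, form a basis. Take $x'=0$, $y=y_j$ and $y'=y_0$ in Eq. (11). For $x$ in a smaller ball $U_0$ around zero, these equations determine $V(x)$ linearly from $V(0),V(y_0),\dots,V(y_n)$. Thus the fields admissible on $U$ have a finite-dimensional space of restrictions to $U_0$.

The convolutions $V_u*\eta$, with $\eta\in C_c^\infty(U)$, are admissible on $U$. Their restrictions span a finite-dimensional complex space that is closed under differentiation. By approximation it contains each $V_u$. Either the commuting operators $\partial_i$ have a joint eigenvector $ve^{\lambda\cdot x}$ in this space with $\lambda\ne0$, or all its elements are polynomials.

**Part 2 (An exponential field).** In the first case,

$$
\Phi_V(x,y)=e^{\lambda\cdot x}F(y-x),\qquad F(z)=(e^{\lambda\cdot z}-1)\,v\cdot\nabla d(z).
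$$

By Eq. (11), the mixed distributional derivatives of $\Phi_V$ vanish off the diagonal. Hence $(\lambda_i-\partial_i)\partial_jF=0$ on a punctured ball, and

$$
F(z)=\gamma+C(e^{\lambda\cdot z}-1)
$$

for complex constants $\gamma,C$. By (∗), $\gamma\ne0$. A small nonzero real $z$ with $\lambda\cdot z=0$ would give $0=F(z)=\gamma$. Thus $z\mapsto\lambda\cdot z$ is injective, so $n=2$ and $w=\lambda\cdot z$ is a complex coordinate.

Now $v\cdot\nabla d$ is a fixed real-linear function of $\partial_wd$, and it equals $m(w)=C+\gamma/(e^w-1)$. Since $m$ has open image, this real-linear function is invertible. Thus $\partial_wd=pm+q\overline m$ for constants $p,q$. The function $\partial_{\bar w}\partial_wd=q\overline{m'}$ is real, which forces $q=0$. Since $d$ is single-valued around zero, the residue $p\gamma$ is real. Integration gives

$$
d=2p\gamma\log|\sinh(w/2)|+\text{an affine function}.
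$$

This is the second form in Eq. (5), in the coordinate $w/2$.

**Part 3 (Polynomial fields).** In the second case there are real matrices $A_u$, linear in $u$ and not all zero, such that the fields $z\mapsto A_uz$ are admissible on $U_0$ and

$$
A_uw=A_wu. \tag{12}
$$

Indeed, if some $V_u$ has degree at least two, differentiate it to obtain a field $P$ of degree exactly two, and take $A_u=D^2P(u,\cdot)$. Otherwise write $V_u(z)=u+A_uz$. These fields commute, being pullbacks of constant fields, which gives Eq. (12). They are not all constant, because $h$ is not affine near zero.

Taking mixed derivatives in Eq. (11) now gives

$$
A_uz\cdot\nabla d(z)=\gamma(u)+\ell_u\cdot z \tag{13}
$$

on a punctured ball, with $\gamma$ linear in $u$. Let $\mathfrak k$ consist of the real matrices $A$ for which $Az\cdot\nabla d(z)$ is a linear function there. Commuting the corresponding first-order operators on distributions shows that $\mathfrak k$ is a Lie algebra.

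For $A\in\mathfrak k$, this linear function vanishes on $\ker A$, so it has the form $\theta_A\cdot Az$. Hence $d(z)-\theta_A\cdot z$ is constant along the flow of $A$ inside the punctured ball. It tends to $-\infty$ at zero and is bounded on a fixed small sphere. Orbits starting near zero therefore never reach that sphere, so $\{e^{tA}:t\in\mathbb R\}$ is bounded.

It follows that $-\operatorname{tr}(AB)$ is a positive definite invariant form on $\mathfrak k$. Thus $\mathfrak k$ is the sum of its centre and a compact semisimple algebra. The latter generates a compact group by Weyl's theorem, and the centre generates a bounded group commuting with it. Averaging an inner product, we may assume $\mathfrak k\subseteq\mathfrak{so}(n)$.

Put $H=\ker\gamma$, so that $A_u\in\mathfrak k$ for $u\in H$. On $H^3$, the form $\langle A_uw,w'\rangle$ is symmetric in its first two arguments and skew in its last two, and therefore vanishes. Since some $A_u$ is nonzero, $H$ is a hyperplane. Let $e$ be its unit normal. For $u\in H$ we obtain $A_ue\in H$ and

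$$
A_uz=\langle z,e\rangle A_ue-\langle z,A_ue\rangle e.
$$

Eq. (13) and $\gamma(e)\ne0$ show that $A_e$ is invertible. Hence $u\mapsto A_ue=A_eu$ is a bijection of $H$. So $\mathfrak k$ contains the infinitesimal rotations of all planes containing $e$, and these generate $\mathfrak{so}(n)$.

Integrating shows that $d(Rz)-d(z)$ is linear in $z$ for each rotation $R$. Averaging over $R$ gives $d(z)=\phi(|z|)-\theta\cdot z$. The even part of Eq. (13), with $u=e$, is

$$
r\phi'(r)\,\langle A_e\omega,\omega\rangle=\gamma(e),\qquad|\omega|=1.
$$

Thus $r\phi'(r)$ is constant, which gives the first form in Eq. (5). In both parts, blow-up at zero implies $s>0$. ∎

We recall **Liouville's theorem**: for $n\ge3$, a smooth conformal map on a connected open subset of $\mathbb R^n$ is either a similarity or has the form $x\mapsto S(\iota(x-p))$ for a similarity $S$.

**Proof of Theorem 2.** Assume that $h$ is not affine. We first reduce (i) to (ii).

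Under (i), the function $\Psi(\xi)=\int(1-\cos\xi\cdot z)\,\nu(dz)$ is continuous, homogeneous of degree $\alpha$, and positive off zero. Choose source coordinates in which $\{\Psi\le1\}$ has a scalar moment matrix. Arrange also that $0\in D$ and $Dh(0)=I$.

For $x\in D$, the map $g=h^{-1}(h(\cdot)-h(x)+h(0))$ links $\nu$ to itself near $x$, with $g(x)=0$ and $Dg(x)=Dh(x)$. Let $(q,\zeta)$ be its factors and $f\in C_c(\mathbb R^n\setminus\{0\})$. Eq. (3) for $f(\cdot/\varepsilon)$ and homogeneity give

$$
\int q(x+\varepsilon z)\,f\big(g(x+\varepsilon z)/\varepsilon\big)\,\nu(dz)=\zeta(x)\int f\,d\nu .
$$

For small $\varepsilon$ the integrands are supported in a fixed annulus. In the limit, $Dh(x)$ maps $\nu$ to a multiple of itself. Its transpose therefore maps $\{\Psi\le1\}$ onto a dilate. Hence $h$ is conformal, and the rotation part of $Dh(x)$ preserves $\nu$.

For $n\ge3$, Liouville's theorem identifies these rotation parts as $R_pR_{x-p}$. They include all small rotations in planes containing $p$, so they generate $SO(n)$. For $n=2$, $h$ is holomorphic with nonconstant derivative, whose arguments fill an interval, and the conclusion is the same. Thus $\nu$ is a multiple of $|z|^{-n-\alpha}dz$, and (ii) holds.

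Now assume (ii). Eq. (3) at one base point shows that $\nu'$ also satisfies (ii). Lemma 5, applied to $h$ and $h^{-1}$, gives Eq. (5) on both sides. The two exponents $s$ agree, by Eq. (4) as $y\to x$.

Let $\chi$ and $\tilde\chi$ be the source and target coordinates specified in the theorem. Since

$$
|\sinh(y-x)|=\frac{|e^{2y}-e^{2x}|}{2|e^x||e^y|},
$$

Eq. (4) shows that the ratio $|\tilde\chi(h(y))-\tilde\chi(h(x))|/|\chi(y)-\chi(x)|$ is locally a function of $x$ times a function of $y$. Hence $\tilde\chi\circ h\circ\chi^{-1}$ locally preserves absolute cross-ratios. Sending one point and its image to infinity turns it into a Euclidean similarity, so it is locally Möbius.

In particular $h$ is conformal, with some scale factor $k(x)>0$. Letting $y\to x$ in Eq. (4) shows that $Z/Q$ is a constant multiple of $k^{s-n}$. Next apply Eq. (1) at $x$ to $(\ell\cdot(w-h(x)))^2$, cut off to a shrinking ball around $h(x)$. The jump terms tend to zero, leaving

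$$
Q\,Dh\,\Sigma\,Dh^{\mathsf T}=Z\,\Sigma'.
$$

If $\Sigma\ne0$, taking traces shows that $k^{n+2-s}$ is constant. Lévy integrability gives $s<n+2$, so $k$ is constant. A conformal map with constant scale factor on a connected domain is affine, contrary to our assumption. Therefore $\Sigma=0$. ∎
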